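\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{High excursion probabilities for Gaussian fields on manifolds of growing dimension.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:} We find exact asymptotics for the probability that a Gaussian field exceeds a high level $u$ when the dimension of its parameter manifold grows with $u$. The variance may be maximal on a submanifold. We assume a doubling condition with constant $e^{D}$, and local homogeneity with relative error $o(1/D)$. If $D=o(u)$ and the variance loss on the informative set is $o(1/u)$, Piterbarg's fixed-dimensional formula remains valid. If the factor in that formula is a power of the level, we obtain a corrected formula for $D=o(u^{2})$. The fractional Brownian field on a sphere shows that the restriction $D=o(u)$ in the first result is sharp. Fractional Brownian fields on balls and fractional Bessel processes are further examples.

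\medskip

\textbf{Keywords:} Gaussian field; high excursion; growing dimension; Pickands constant; Laplace transform; Gaussian interpolation.

\section{Introduction.}

Piterbarg \cite{P} studied high excursions of a locally homogeneous Gaussian field on a $d$-dimensional manifold, with variance maximal on a submanifold. He found that the excursion probability is equivalent to the Gaussian tail times an integral of Pickands type constants. The integral takes different forms in the homogeneous like, Talagrand and transition cases.

Fields of constant variance on manifolds are treated in \cite{CX}, \cite{Qiao}, and other maximum sets and variance profiles in \cite{KP}, \cite{Liu}, \cite{Nov}. The survey \cite{DHR} describes the present state of the subject, including vector fields. The papers \cite{CL}, \cite{DHL} let the field depend on the level $u$. In all these results the dimension is fixed.

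We ask how fast $d$ may grow with $u$, and what replaces the formula when $d$ grows faster. For smooth fields, the Hermite polynomials in the Euler characteristic approximation \cite{TTA} suggest that a change occurs at $d\asymp u$. For special smooth fields the Kac--Rice formula gives bounds that are explicit in $d$, see \cite{ADD}. We know of no earlier theorem giving exact asymptotics for general non-smooth fields in growing dimension. Theorem \ref{main} is such a result, and Propositions \ref{cyl}--\ref{trans} apply it to the three cases.

\subsection{Setting.}

Let $X(t)$, $t\in\cS$, be a centered Gaussian field with continuous paths on a compact metric space. Its variance $\sigma^{2}(t)$ has maximum $1$. \emph{The space, the field and all related objects may depend on $u$.} Limits are taken as $u\to\infty$, possibly along a sequence. Put
\[
\rho^{2}(s,t)=E(X(s)-X(t))^{2},\quad f(t)=\frac{1-\sigma^{2}(t)}{2},\quad \Psi(u)=\frac{e^{-u^{2}/2}}{\sqrt{2\pi}\,u}.
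\]
We study $P(\cS;u)=P(\max_{\cS}X>u)$ through the normalized Laplace transform
\[
W(A;v)=e^{-v^{2}/2}E\exp\big(v\sup_{A}X\big),\quad A\subset\cS,\quad v\in[u/2,2u].
\]
The correction to the fixed-dimensional formula will be the factor
\begin{equation}
\varkappa(N,u)=\Big(\frac{v_{N}}{u}\Big)^{N}e^{(u-v_{N})^{2}/2},\qquad v_{N}=\frac{u+\sqrt{u^{2}-4N}}{2}. \label{kappa}
\end{equation}
Here $u=v_{N}+N/v_{N}$, so $\log\varkappa=N(x/2-\log(1+x))$ with $x=N/v_{N}^{2}$. Hence
\begin{equation}
\log\varkappa(N,u)=-\frac{N^{2}}{2u^{2}}\big(1+O(N/u^{2})\big),\qquad 0\le N=o(u^{2}). \label{kappa2}
\end{equation}

\subsection{Examples. Fractional Brownian fields. Bessel processes.}

Fix $\alpha\in(0,2]$. Let $B$ be the fractional Brownian field on a Euclidean space, with $B(0)=0$ and $E(B(s)-B(t))^{2}=|s-t|^{\alpha}$. We normalize the Pickands constant by
\[
H_{\alpha,d}=\lim_{n\to\infty}n^{-d}E\sup_{s\in[0,n]^{d}}e^{B(s)-|s|^{\alpha}/2}.
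\]
The following formulas are proved in Subsection \ref{ex}.

\textbf{Example. The sphere.} If $d=o(u^{4/(2+\alpha)})$, then on the unit sphere $S^{d}$
\begin{equation}
P\big(\max_{S^{d}}B>u\big)\sim|S^{d}|\,H_{\alpha,d}\,u^{2d/\alpha}\Psi(u)\,\varkappa(2d/\alpha,u). \label{sphere}
\end{equation}
The classical formula lacks the last factor. Within this range it therefore holds if and only if $d=o(u)$. If $\alpha<2$ and $d/u\to\lambda<\infty$, the last factor tends to $e^{-2\lambda^{2}/\alpha^{2}}$.

\textbf{Example. The ball.} On the unit ball of $\R^{d}$ the variance of $B$ is maximal on the boundary. If $2\le d=o(u)$, then
\begin{equation}
P\big(\max_{|t|\le1}B(t)>u\big)\sim|S^{d-1}|\,\cP\big(\tfrac{\alpha}{2}u^{2-2/\alpha}\big)\,u^{2(d-1)/\alpha}\Psi(u), \label{ball}
\end{equation}
where $\cP(c)=\lim_{n}n^{1-d}E\sup_{s\in[0,n]^{d-1}\times[0,\infty)}e^{B(s)-|s|^{\alpha}/2-cs_{d}}$.

\textbf{Example. Fractional Bessel process.} Let $\mathbf{B}$ have $d$ independent components distributed as $B$ on $[0,1]$. If $2\le d=o(u)$, then
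\begin{equation}
P\big(\max_{[0,1]}|\mathbf{B}|>u\big)\sim\frac{u^{d-2}e^{-u^{2}/2}}{2^{d/2-1}\Gamma(d/2)}\,E\sup_{z\ge0}e^{B(z)-z^{\alpha}/2-\frac{\alpha}{2}u^{2-2/\alpha}z}. \label{bessel}
\end{equation}
For $\alpha=1$ the expectation equals $2$. (The formula quoted in \cite{P} has $\pi^{(d-1)/2}$ in this place. By L\'evy's inequality the factor cannot exceed $2$.)

\subsection{Tools. Local densities instead of double sums.}

The Double Sum Method \cite{book} needs blocks so large that their boundaries can be ignored, and so small that the field is nearly homogeneous on them. These demands compete when the dimension grows. We use no blocks. Instead we write $W$ as the integral of a density, show that the density is local (Lemma \ref{loc}), and compare it with that of a homogeneous field (Lemma \ref{comp}). The main point is that a relative error $\eps$ in the metric costs only a factor $e^{O(D\eps)}$, where $D$ is of the order of the dimension.

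Several ideas are borrowed. The density, a ratio of a supremum to an integral, comes from Siegmund and Yakir \cite{SY} and Dieker and Yakir \cite{DY}. The transform $W$ is a version of the Wills functional \cite{Vit}. Recovering the tail from it by Ehrhard's concavity is due to Lifshits \cite{Lif}; we prove a version for varying fields. Interpolation with a smoothed maximum follows Chatterjee \cite{Ch}. Slicing by the variance, as in Lemma \ref{extr}, goes back to Adler and Samorodnitsky \cite{AS}.

We use three standard facts about a bounded separable centered Gaussian field $\xi$ with canonical metric $\rho$ and covering numbers $\cN_{\eta}$.
\begin{itemize}
\item Dudley's bound \cite{LT}: $E\sup_{\rho(s,t)\le a}|\xi(s)-\xi(t)|\le C\int_{0}^{a}\sqrt{\log(1+\cN_{\eta})}\,d\eta$.
\item Concentration \cite{BLM}: $\log Ee^{p\sup\xi}\le pE\sup\xi+\frac{p^{2}}{2}\sup E\xi^{2}$ for $p>0$.
\item Ehrhard's theorem \cite{Ehr}: $x\mapsto\Phi^{-1}(P(\sup\xi\le x))$ is concave, where $\Phi$ is the standard normal distribution function.
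\end{itemize}
Until Subsection \ref{cylsec}, the constants $C$ and those in $O(\cdot)$ are absolute.

\section{Localization and the informative set.}

Choose $D=D(u)\ge1$ with $D\to\infty$ and $D=o(u^{2})$, and put
\[
\ell=\sqrt{D}/u,\qquad\text{so that}\qquad D/4\le v^{2}\ell^{2}\le4D.
\]
Let $\xi$ be a centered continuous Gaussian field on a $\sigma$-compact metric space $T$ with a Borel measure $\mu$. Let $\rho$ be its canonical pseudometric, and write $B_{a}(x)=\{t\in T:\rho(x,t)<a\ell\}$. We call $(T,\xi,\mu)$ \emph{regular} if for all $x$:
\begin{itemize}
\item[(R1)] for $a>0$, the ball $B_{2a}(x)$ is covered by at most $e^{D}$ balls $B_{a}(t)$;
\item[(R2)] for $a\ge1$, $0<\mu(B_{2a}(x))\le e^{D}\mu(B_{a}(x))<\infty$.
\end{itemize}

Fix a regular triple, $v\in[u/2,2u]$ and any function $b:T\to[0,\infty]$. Put
\begin{gather*}
Y(t)=v\xi(t)-\tfrac12v^{2}E\xi^{2}(t),\qquad \cW(b)=E\sup_{T}e^{Y-b},\\
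\chi_{x}(t)=v(\xi(t)-\xi(x))-\tfrac12v^{2}\rho^{2}(x,t).
\end{gather*}
For $\xi=X$ we have $\cW(v^{2}f)=W(T;v)$. The weight $e^{Y(x)}$ shifts the mean of $\xi(t)$ by $vE\xi(t)\xi(x)$. Therefore
\begin{equation}
\text{under the measure }e^{Y(x)}P,\text{ the field }Y-Y(x)\text{ has the law of }\chi_{x}. \label{tilt}
\end{equation}
Define
\[
\theta(x;A',A)=E\frac{\sup_{A'}e^{\chi_{x}-b}}{\int_{A}e^{\chi_{x}}d\mu},\qquad V(x)=\mu(B_{1}(x)),\qquad w_{j}(x)=\frac{\sup_{B_{j}(x)}e^{-b}}{V(x)},
\]
and $\theta(x)=\theta(x;T,T)$. The balls are open, so suprema and integrals over them are Borel functions of the center.

\begin{lemma}\label{loc}
We have $\cW(b)=\int\theta\,d\mu\ge e^{-CD}\int w_{1}d\mu$. There are an absolute integer $L\ge2$ and a Borel function $R$ with $\int R\,d\mu\le e^{-D}\cW(b)$ such that
\[
|\theta(x)-\theta(x;A',A)|\le R(x)
\]
for all $x$ and all Borel sets with $B_{L}(x)\subset A'\subset B_{3L}(x)$ and $A\supset B_{4L}(x)$.
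\end{lemma}

\textbf{Proof.} The constants in this proof do not depend on $L$. Fix $x$ and write $\chi=\chi_{x}$ and $J(A)=\int_{A}e^{\chi}d\mu$.

\emph{Shells.} By regularity, the shell $O_{j}=B_{j}(x)\setminus B_{j-1}(x)$, $j\ge1$, is covered by $e^{CjD}$ balls $B_{1}(t)$ with $j-2<\rho(x,t)/\ell<j+1$. Their centers satisfy $V(t)=e^{O(jD)}V(x)$. Let $\omega_{t}=\sup_{B_{1}(t)}|\chi-\chi(t)|$. The mean of $\chi$ varies by at most $CjD$ on $B_{1}(t)$. By Dudley's bound and (R1), the centered part has expected oscillation at most $Cv\ell\sqrt{D}\le CD$. Concentration then gives $Ee^{6\omega_{t}}\le e^{CjD}$, and likewise $Ee^{6\omega_{x}}\le e^{CD}$.

Since $\|e^{\chi(t)/2}\|_{3/2}=e^{-v^{2}\rho^{2}(x,t)/16}$, H\"older's inequality yields
\[
E\exp\big(\tfrac12\chi(t)+\tfrac32\omega_{t}+\tfrac12\omega_{x}\big)\le e^{-j^{2}D/64+CjD}.
\]
Now $J(B_{1}(t))$ lies between $V(t)e^{\chi(t)\pm\omega_{t}}$, and $J(T)^{2}\ge J(B_{1}(t))J(B_{1}(x))$. Summing over the cover, we get, with $a_{j}=e^{-j^{2}D/64+CjD}$,
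\begin{equation}
EJ(O_{j})^{1/2}\le a_{j}V(x)^{1/2},\qquad E\frac{\sup_{O_{j}}e^{\chi}}{J(T)}\le\frac{a_{j}}{V(x)}. \label{shell}
\end{equation}
In particular $EJ(T)^{1/2}\le e^{CD}V(x)^{1/2}$.

\emph{The identity and the lower bound.} By the last bound and (\ref{tilt}), $0<\int e^{Y}d\mu<\infty$ a.s. Multiply and divide $\sup e^{Y-b}$ by this integral. Fubini's theorem and (\ref{tilt}) give $\cW(b)=\int\theta\,d\mu$. For $t\in B_{1}(x)$, Jensen's inequality gives
\[
\theta(x)\ge\exp\big(E\chi(t)-b(t)-2\log EJ(T)^{1/2}\big),
\]
so $\theta\ge e^{-CD}w_{1}$.

For every $t$ we have $e^{-b(t)}\le e^{CD}\int_{B_{1}(t)}w_{1}d\mu$. Hence $w_{j}(x)\le e^{CD}V(x)^{-1}\int_{B_{j+1}(x)}w_{1}d\mu$. Also $\int_{B_{j+1}(y)}V^{-1}d\mu\le e^{CjD}$ for every $y$, by (R2). Integration in $x$ gives
\begin{equation}
\int w_{j}\,d\mu\le e^{CjD}\cW(b). \label{wj}
\end{equation}

\emph{Localization.} By (\ref{shell}), $\theta(x)-\theta(x;A',A)\le\sum_{j>L}a_{j}w_{j}(x)$. In the other direction,
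\[
\theta(x;A',A)-\theta(x)\le E(Fq),\qquad F=\frac{\sup_{A'}e^{\chi-b}}{J(A)},\qquad q=\frac{J(T\setminus A)}{J(T)}.
\]
The balls $B_{1}(t)$ covering $B_{3L}(x)$ lie in $A$. Thus $F\le w_{3L}(x)\sum_{t}e^{2\omega_{t}}V(x)/V(t)$, and $\|F\|_{2}\le e^{CLD}w_{3L}(x)$. Further,
\[
q^{2}\le q^{1/4}\le\big(J(T\setminus A)e^{\omega_{x}}/V(x)\big)^{1/4}.
\]
By the Cauchy--Schwarz inequality and (\ref{shell}),
\[
\|q\|_{2}\le e^{CD}\Big(\sum_{j>4L}a_{j}\Big)^{1/4}\le e^{-L^{2}D/16+CLD}.
\]
So we may take $R=\sum_{j>L}a_{j}w_{j}+e^{-L^{2}D/16+CLD}w_{3L}$. By (\ref{wj}), its integral is at most $e^{-D}\cW(b)$ once $L$ is a large absolute constant. \eop

Call $\theta^{*}(x)=\theta(x;B_{2L}(x),B_{5L}(x))$ the \emph{local density}. By Lemma \ref{loc},
\begin{equation}
(1-e^{-D})\cW(b)\le\int\theta^{*}d\mu\le(1+e^{-D})\cW(b)\quad\text{if }\cW(b)<\infty. \label{star}
\end{equation}
Let $\cN(A)$ be the least number of balls $B_{1}(t)$ that cover $A$.

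\begin{lemma}\label{extr}
Let $b=v^{2}f$, where $f:T\to[0,\infty]$ satisfies
\begin{equation}
\cN(\{f\le2a\})\le e^{D}\cN(\{f\le a\})<\infty,\qquad a>0. \label{level}
\end{equation}
Then $\cW(b)<\infty$, and for an absolute constant $K\ge10L$,
\[
E\sup_{\{f>K\ell^{2}\}}e^{Y-b}\le e^{-D}\cW(b).
\]
\end{lemma}

\textbf{Proof.} Put $A_{i}=\{f\le2^{i}\ell^{2}\}$. A maximal $2\ell$-separated subset of $A_{0}$ has at least $e^{-D}\cN(A_{0})$ points. The balls $B_{1}$ around these points are disjoint, and each contributes at least $e^{-CD}$ to $\int w_{1}d\mu$. Hence $\cW(b)\ge e^{-CD}\cN(A_{0})$.

By (\ref{tilt}), $E\sup_{B_{1}(t)}e^{Y}=E\sup_{B_{1}(t)}e^{\chi_{t}}\le e^{CD}$. So the contribution of $A_{0}$ is finite, and that of $A_{i+1}\setminus A_{i}$ is at most
\[
\exp\big(CD+(i+1)D-2^{i-2}D\big)\cN(A_{0}).
\]
Sum over $i\ge i_{0}$, with $i_{0}$ a large absolute constant, and put $K=2^{i_{0}}$. \eop

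The constants $L$ and $K$ are fixed from now on. We return to the field $X$.

\begin{condition}\label{C1}
(Informative set). There are a compact set $T\subset\cS$, a measure $\mu$ for which $(T,X,\mu)$ is regular, and a Borel set $U\subset T$, such that the set
\[
\cS^{\circ}=(\cS\setminus T)\cup\bigcup_{x\in T\setminus U}B_{K}(x)
\]
satisfies $W(\cS^{\circ};v)=o(W(\cS;v))$ uniformly in $v\in[u/2,2u]$.
\end{condition}

Balls are taken in $T$. The last requirement is void if $U=T=\cS$. In our applications it follows from Lemma \ref{extr}.

\section{Exact asymptotics.}

We describe $U$ as fibred over a base $\cB$. In the main case, $\cB$ is the $r$-dimensional manifold of maximum variance and the fibres are transversal to it. Points of $\R^{r}\times\R^{k}$ are written $s=(s^{1},s^{2})$.

\begin{condition}\label{C2}
(Homogeneous models). There is a measure space $(\cB,dy)$, and for each $y\in\cB$, depending measurably on $y$, there are:
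\begin{itemize}
\item a centered continuous Gaussian field $\xi_{y}$ on $\R^{r}\times\R^{k}$ with stationary increments, such that $\xi_{y}(0)=0$ and $h_{y}(s)=E\xi_{y}^{2}(s)\to\infty$ as $|s|\to\infty$;
\item a compact set $\Gamma_{y}\subset\R^{k}$ with a finite measure $\nu_{y}$ and a function $f_{y}\ge0$.
\end{itemize}
The triple $(\R^{r}\times\Gamma_{y},\xi_{y},\mu_{y})$, where $\mu_{y}=ds^{1}\nu_{y}(ds^{2})$, is regular. A measurable map $x\mapsto(y,z)$, $z\in\Gamma_{y}$, carries $\mu|_{U}$ into $dy\,\nu_{y}(dz)$.
\end{condition}

\begin{condition}\label{C3}
(Local homogeneity). There is $\eps=\eps(u)>0$ with $D\eps\to0$ such that the following holds. For each $x\in U$, with coordinates $(y,z)$, there is a Borel map $\psi:B_{K}(x)\to\R^{r}\times\Gamma_{y}$ with $\psi(x)=(0,z)$ and
\begin{itemize}
\item[(a)] $|\rho(s,t)-h_{y}^{1/2}(\psi(s)-\psi(t))|\le\eps\rho(s,t)+\eps^{3}\ell$ for $s,t\in B_{K}(x)$;
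\item[(b)] on the model ball $B_{5L}(\psi(x))$, the image of $\mu$ lies between $e^{\pm D\eps}\mu_{y}$;
\item[(c)] each $s$ in this model ball has a preimage, and $|\inf_{\psi(t)=s}f(t)-f_{y}(s^{2})|\le\eps\ell^{2}$.
\end{itemize}
\end{condition}

Introduce the Pickands type constants and their integral:
\begin{equation}
\cP_{y}(v)=\lim_{n\to\infty}n^{-r}E\sup_{s\in[0,n]^{r}\times\Gamma_{y}}e^{v\xi_{y}(s)-v^{2}h_{y}(s)/2-v^{2}f_{y}(s^{2})},\quad I(v)=\int_{\cB}\cP_{y}(v)\,dy. \label{I}
\end{equation}
The limit exists because the expectation is monotone and subadditive in the cube and, by (\ref{tilt}), invariant under its translations.

\textbf{Comparison lemma.} The next statement takes the place of Pickands' Lemma.

\begin{lemma}\label{comp}
Let $(T^{i},\xi^{i})$, $i=0,1$, satisfy (R1), with canonical pseudometrics $\rho_{i}$. Let $x\in A\subset B_{6L}(x)\subset T^{0}$, where $A$ is a Borel set with a finite nonzero measure $\mu$. Let $0<\eps\le1/10$, and let a Borel map $\psi:A\to T^{1}$ satisfy
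\[
|\rho_{0}(s,t)-\rho_{1}(\psi(s),\psi(t))|\le\eps\rho_{0}(s,t)+\eps^{3}\ell.
\]
For $b:A\to[0,\infty]$ put $F(\chi)=\sup_{A}e^{\chi-b}/\int_{A}e^{\chi}d\mu$. Then the fields $\chi^{0}=\chi_{x}$ and $\chi^{1}=\chi_{\psi(x)}\circ\psi$, built from $\xi^{0}$ and $\xi^{1}$, satisfy
\[
EF(\chi^{1})=e^{O(D\eps)}EF(\chi^{0}).
\]
\end{lemma}

\textbf{Proof.} We may assume that $b\not\equiv\infty$ and that $\xi^{0},\xi^{1}$ are independent. Clearly
\begin{equation}
|\log F(\chi)-\log F(\chi')|\le2\sup|\chi-\chi'|. \label{lip}
\end{equation}
By Dudley's bound and concentration, each field $\chi$ used below satisfies $Ee^{4\sup|\chi|}\le e^{CD}$. So $EF(\chi)\ge e^{-CD}F(0)$ and $\|F(\chi)\|_{2}\le e^{CD}F(0)$. Let $Q$ be the probability measure with density $F(\chi)/EF(\chi)$. For any random variable $\zeta$,
\begin{equation}
E_{Q}e^{\zeta}\le e^{CD}\|e^{\zeta}\|_{2}. \label{Q}
\end{equation}

\emph{Reduction to a finite set.} Take a maximal $\eps^{2}\ell$-separated set $A_{0}\subset A$ containing $x$, and a Borel map $\pi:A\to A_{0}$ with $\rho_{0}(t,\pi(t))<\eps^{2}\ell$. For $\chi=\chi^{0}$ or $\chi^{1}$, put $\omega=\sup_{A}|\chi-\chi\circ\pi|$. In both spaces the pairs involved lie in a ball $B_{7L}$ and are at distance at most $2\eps^{2}\ell$. The increments of $\chi$ over these pairs have means $O(D\eps^{2})$ and variances $O(D\eps^{4})$. Dudley's bound gives
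\[
E\omega\le CD\eps^{2}\sqrt{\log(1/\eps)}\le CD\eps,
\]
and then $Ee^{2\omega/\eps}\le e^{CD}$ by concentration. By (\ref{Q}) and Jensen's inequality,
\[
1/E_{Q}e^{-2\omega}\le E_{Q}e^{2\omega}\le(E_{Q}e^{\omega/\eps})^{2\eps}\le e^{CD\eps}.
\]
With (\ref{lip}) this gives $EF(\chi\circ\pi)=e^{O(D\eps)}EF(\chi)$.

For some weights $a_{s},m_{s}\ge0$, $s\in A_{0}$, the functional $F(\chi\circ\pi)$ is the decreasing limit, as $\lambda\to\infty$, of
\[
F_{\lambda}(\chi)=\frac{\big(\sum_{s}a_{s}^{\lambda}e^{\lambda\chi(s)}\big)^{1/\lambda}}{\sum_{s}m_{s}e^{\chi(s)}}.
\]
It suffices to treat $F=F_{\lambda}$ with constants independent of $\lambda$. Note that (\ref{lip}) and (\ref{Q}) hold for $F_{\lambda}$.

\emph{Interpolation.} Let $Z^{i}$ be the centered part of $\chi^{i}$ on $A_{0}$. For $\tau\in[0,1]$ put
\[
Z^{\tau}=\sqrt{1-\tau}\,Z^{0}+\sqrt{\tau}\,Z^{1},\quad\Delta_{st}=E(Z^{\tau}(s)-Z^{\tau}(t))^{2},\quad\chi^{\tau}(s)=Z^{\tau}(s)-\Delta_{xs}/2.
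\]
The covariances are $\Sigma_{st}=(\Delta_{xs}+\Delta_{xt}-\Delta_{st})/2$. Both $\Delta_{st}$ and $\Sigma_{st}$ are $O(D)$. On $A_{0}$ the two metrics differ by a factor in $[1-2\eps,1+2\eps]$. So the derivative in $\tau$ satisfies $|\dot\Delta_{st}|\le10\eps\Delta_{st}$.

Let $p$ and $q$ be the probability vectors proportional to $a_{s}^{\lambda}e^{\lambda\chi(s)}$ and $m_{s}e^{\chi(s)}$. Then $\partial_{s}F=F(p_{s}-q_{s})$ and $\sum_{t}\partial_{st}F=0$. For $s\ne t$,
\[
\partial_{st}F=F\big[(p_{s}-q_{s})(p_{t}-q_{t})+q_{s}q_{t}-\lambda p_{s}p_{t}\big].
\]
Gaussian integration by parts gives
\[
\frac{d}{d\tau}EF(\chi^{\tau})=-\frac12\sum_{s}\dot\Delta_{xs}E\partial_{s}F-\frac14\sum_{s\ne t}\dot\Delta_{st}E\partial_{st}F.
\]
Hence, with $Q$ built from $\chi^{\tau}$,
\begin{equation}
\Big|\frac{d}{d\tau}\log EF(\chi^{\tau})\Big|\le C\eps(D+E_{Q}\Xi),\qquad\Xi=\lambda\sum_{s,t}\Delta_{st}p_{s}p_{t}. \label{der}
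\end{equation}

To bound $E_{Q}\Xi$ independently of $\lambda$, integrate by parts once more:
\begin{align*}
E_{Q}\sum_{s}p_{s}Z^{\tau}(s)&=\sum_{s,t}\Sigma_{st}E_{Q}\big[p_{s}(p_{t}-q_{t})+\lambda(p_{s}\mathbf{1}_{s=t}-p_{s}p_{t})\big]\\
&=O(D)+\tfrac12E_{Q}\Xi.
\end{align*}
By (\ref{Q}), the left side is at most $\log E_{Q}e^{\max|Z^{\tau}|}\le CD$. So $E_{Q}\Xi\le CD$. Integrating (\ref{der}) over $\tau$ completes the proof. \eop

\textbf{Inversion.} We now pass from the Laplace transform to the tail.

\begin{lemma}\label{taub}
Suppose that $P(\cS;u/2)\le1/2$, that $v=v(u)\sim u$, and that for each fixed real $s$
\[
W(\cS;v+s)\sim e^{(u-v)s}W(\cS;v).
\]
Then $P(\cS;u)\sim e^{(u-v)^{2}/2}W(\cS;v)\Psi(u)$.
\end{lemma}

\textbf{Proof.} Put $X^{*}=\max_{\cS}X$ and $p(x)=ve^{v(u+x)}P(X^{*}>u+x)/Ee^{vX^{*}}$. This is a probability density, and
\[
\int e^{sx}p(x)dx=\frac{v}{v+s}\,e^{s^{2}/2-(u-v)s}\,\frac{W(\cS;v+s)}{W(\cS;v)}\to e^{s^{2}/2}.
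\]
So $p(x)dx$ converges weakly to the standard normal law. The assertion is equivalent to $p(0)\to(2\pi)^{-1/2}$.

The function $\eta(x)=\Phi^{-1}(P(X^{*}\le x))$ is concave and nondecreasing. We have $\eta(u/2)\ge0$, and $\eta(x)\le x$ since $\max\sigma=1$. So for large $u$ its slopes on $[u-1,u+1]$ lie in $[0,3]$. The function $\log(1-\Phi)$ is decreasing, with second derivative at least $-1$. Bounding $\eta$ from above by a supporting line, we see that $\log p(x)+9x^{2}/2$ has a supporting line from below at each point of $[-1,1]$. Thus $\tilde p(x)=p(x)e^{9x^{2}/2}$ is convex there. For $0<a<1/2$, convexity gives
\[
\frac{2}{a}\int_{0}^{a}\tilde p-\frac{1}{2a}\int_{0}^{2a}\tilde p\ \le\ p(0)\ \le\ \frac{1}{2a}\int_{-a}^{a}\tilde p.
\]
Let $u\to\infty$ and then $a\to0$. \eop

\subsection{The general theorem.}

\begin{theorem}\label{main}
Let Conditions \ref{C1}--\ref{C3} hold, with $D\to\infty$ and $D=o(u^{2})$. Then $W(\cS;v)\sim I(v)$ uniformly in $v\in[u/2,2u]$. Moreover:
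\begin{itemize}
\item[(i)] If $D=o(u)$ and $\sup_{U}f=o(1/u)$, then
\[
P(\cS;u)\sim\Psi(u)\int_{\cB}\cP_{y}(u)\,dy.
\]
\item[(ii)] If $I(v)\sim Av^{N}$ uniformly in $v\in[u/2,2u]$, where $A=A(u)>0$ and $0\le N=N(u)=o(u^{2})$, then
\begin{equation}
P(\cS;u)\sim Au^{N}\Psi(u)\,\varkappa(N,u). \label{power}
\end{equation}
In this case the formula in (i) holds if and only if $N=o(u)$.
\end{itemize}
\end{theorem}

\textbf{Proof.} \emph{The models.} Consider the model at $y$ with $b(s)=v^{2}f_{y}(s^{2})$. By stationarity of increments, its local density at $(s^{1},z)$ does not depend on $s^{1}$. Denote it by $\theta_{y}^{*}(z)$.

Now replace $b$ by $\infty$ outside $[0,n]^{r}\times\Gamma_{y}$. The model balls $B_{5L}$ have Euclidean radius at most some $n_{0}$ independent of $n$. So the local density is unchanged at depth more than $n_{0}$ inside the cube, vanishes at distance more than $n_{0}$ from it, and does not increase elsewhere. Apply (\ref{star}), divide by $n^{r}$ and let $n\to\infty$. We get
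\begin{equation}
\int\theta_{y}^{*}\,d\nu_{y}=(1+O(e^{-D}))\cP_{y}(v). \label{model}
\end{equation}

\emph{The Laplace transform.} Apply Lemma \ref{loc} to $(T,X,\mu)$ with $b=v^{2}f$. For $x\in U$, let $A'$ and $A$ be the preimages under $\psi$ of the model balls $B_{2L}(\psi(x))$ and $B_{5L}(\psi(x))$. By Condition \ref{C3}(a), for large $u$,
\[
B_{L}(x)\subset A'\subset B_{3L}(x),\qquad B_{4L}(x)\subset A\subset B_{6L}(x).
\]
Apply Lemma \ref{comp} with $b$ set to $\infty$ on $A\setminus A'$. Here $EF(\chi^{0})=\theta(x;A',A)$, while $EF(\chi^{1})=e^{O(D\eps)}\theta_{y}^{*}(z)$ by Condition \ref{C3}(b),(c). Integrate over $U$ and use Lemma \ref{loc} and (\ref{model}):
\[
\int_{U}\theta\,d\mu=e^{O(D\eps+e^{-D})}I(v)+O(e^{-D})W(T;v).
\]
For $x\in T\setminus U$, the local density does not change if $b$ is set to $\infty$ off $\cS^{\circ}$. So by (\ref{star}) and Lemma \ref{loc},
\[
\int_{T\setminus U}\theta\,d\mu\le2W(\cS^{\circ};v)+e^{-D}W(T;v).
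\]
The two integrals add up to $W(T;v)$. By Condition \ref{C1}, $W(\cS;v)\sim W(T;v)\sim I(v)$ uniformly in $v$.

\emph{The tail.} Since $\rho\le2$, Dudley's bound gives $E\max_{T}X\le C\sqrt{D}$. By concentration, $W(T;u/2)\le e^{Cu\sqrt{D}}=e^{o(u^{2})}$. Hence
\[
P(\cS;u/2)\le e^{-u^{2}/8}W(\cS;u/2)\to0.
\]
It remains to check the last hypothesis of Lemma \ref{taub}.

In case (i) we check it at the point $u$. By Condition \ref{C1}, $W(\cS;v)\sim W(U;v)$. Express $W(U;v)$ by (\ref{star}), with $b=v^{2}f$ on $U$ and $b=\infty$ elsewhere, and compare $v=u+s$ with $v=u$. The finite values of $b$ change by $o(1)$, because $\sup_{U}f=o(1/u)$. The change of the field is covered by Lemma \ref{comp}, with $\xi^{1}=(1+s/u)X$, $\psi$ the identity and $\eps=|s|/u$. It multiplies the local density by $e^{O(|s|D/u)}$, which tends to $1$. Thus $W(\cS;u+s)\sim W(\cS;u)$, and (i) follows.

In case (ii) take $v=v_{N}$ from (\ref{kappa}). Since $N=o(u^{2})$ and $N/v=u-v$, we have $v\sim u$ and $(1+s/v)^{N}\sim e^{(u-v)s}$. Lemma \ref{taub} gives (\ref{power}). The last assertion follows from (\ref{kappa2}). \eop

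\begin{remark}
For a field that does not depend on $u$, one may let $D$ grow arbitrarily slowly and take $\eps=D^{-2}$. Condition \ref{C3} then demands no rate of convergence. In the notation of \cite{P}, take $h_{y}(\mathbf{C}_{y}\mathbf{q}(u)s)=2u^{-2}h(s)$. With $\cB$ the maximum manifold, $I(u)$ is the factor in the Talagrand and transition formulas of \cite{P}. With $\cB=U$ and one-point fibres, it is a Laplace integral, as in the homogeneous like case. Our conditions are uniform in the base point, while those of \cite{P} are stated pointwise. We do not claim that ours are weaker in fixed dimension.
\end{remark}

\subsection{Fields on cylinders.}\label{cylsec}

We now give explicit hypotheses that imply Conditions \ref{C1}--\ref{C3}. Fix, independently of $u$, numbers $\alpha_{1},\alpha_{2}\in(0,2]$, $\beta,c,\Lambda>0$ and $\gamma\in(0,2/\alpha_{1}]$. Fix also one of the functions
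\[
G(a,b)=a^{\alpha_{1}}+b^{\alpha_{2}}\qquad\text{or, if }\alpha_{1}=\alpha_{2},\qquad G(a,b)=(a^{2}+b^{2})^{\alpha_{1}/2}.
\]
From now on constants may depend on these data, but not on the dimensions.

\begin{condition}\label{C4}
$\cS=\cM\times\{z\in\Gamma:|z|\le1/2\}$. Here $\cM$ is a closed connected Riemannian manifold of dimension $r\ge1$, with sectional curvatures in $[-\Lambda,\Lambda]$, diameter at most $\Lambda$ and injectivity radius at least $1/\Lambda$. The set $\Gamma\subset\R^{k}$, $k\ge0$, is a closed convex cone with nonempty interior. For $s=(y,z)$, $t=(y',z')$ and $g=G(\operatorname{dist}(y,y'),|z-z'|)$,
\[
\Big|\log\frac{\rho^{2}(s,t)}{g}\Big|\le\Lambda\big(g+|z|^{\beta}+|z'|^{\beta}\big)^{\gamma},\qquad\Big|\log\frac{f(s)}{c|z|^{\beta}}\Big|\le\Lambda|z|^{\beta\gamma},
\]
whenever $s\ne t$ and $z\ne0$, respectively, and $f(y,0)=0$.
\end{condition}

Put $d=r+k$, and let $|\cM|$ be the volume of $\cM$. Let $\xi$ be the centered continuous Gaussian field on $\R^{d}$ with stationary increments and variance $h(s)=G(|s^{1}|,|s^{2}|)$. For $a>0$ and $m\in\{r,d\}$ define
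\begin{align*}
\cP(a)&=\lim_{n\to\infty}n^{-r}E\sup_{[0,n]^{r}\times\Gamma}e^{\xi(s)-h(s)/2-a|s^{2}|^{\beta}},\\
H^{(m)}&=\lim_{n\to\infty}n^{-m}E\sup_{[0,n]^{m}\times\{0\}}e^{\xi(s)-h(s)/2}.
\end{align*}

\begin{proposition}\label{cyl}
Under Condition \ref{C4}, if $d=o(u)$ and $d=o(u^{2\gamma/(1+\gamma)})$, then
\[
P(\cS;u)\sim|\cM|\,\cP\big(cu^{2-2\beta/\alpha_{2}}\big)\,u^{2r/\alpha_{1}}\Psi(u).
\]
\end{proposition}

\textbf{Proof.} Take $D=C_{0}d+\log u$, with $C_{0}$ large. The assumption $d=o(u^{2\gamma/(1+\gamma)})$ gives $D\ell^{2\gamma}\to0$. The assumption $d=o(u)$ is used only in the last step.

\emph{Regularity.} The metric $\rho$ is comparable with $\max(\operatorname{dist}(y,y')^{\alpha_{1}/2},|z-z'|^{\alpha_{2}/2})$, whose balls are products. By the Bishop--Gromov inequality \cite{Pet} and the bounds on curvature and diameter, doubling the radius of a ball in $\cM$ multiplies its volume by at most $C^{r}$. For balls in a convex subset of $\R^{k}$ the factor is at most $2^{k}$, by dilation about the center.

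So on the product of $\cM$ with any convex body in the second factor, the product measure is doubling at all radii, with constant $e^{Cd}$. Counting disjoint balls gives (R1) with a constant of the same form. The same holds for $\xi$ on the product of $\R^{r}$ with a closed convex set of positive measure. All these triples are therefore regular if $C_{0}$ is large.

\emph{Informative set.} For a large constant $\lambda$, the map $(y,z)\mapsto(y,z/\lambda)$ sends $\{f\le2a\}$ into $\{f\le a\}$, and its inverse is $C$-Lipschitz for $\rho$. Together with doubling, this gives (\ref{level}) on $\cS$ if $C_{0}$ is large. The same argument gives (\ref{level}) on $\R^{r}\times\Gamma$ for the function equal to $c|s^{2}|^{\beta}$ on $[0,n]^{r}\times\Gamma$ and to $\infty$ elsewhere.

Choose $C_{1}$ so large that $f(y,z)$ and $c|z|^{\beta}$ exceed $K\ell^{2}$ whenever $|z|^{\beta}>C_{1}\ell^{2}/2$. Put
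\[
\Gamma_{u}=\{z\in\Gamma:|z|^{\beta}\le C_{1}\ell^{2}\},\qquad T=U=\cM\times\Gamma_{u}.
\]
Lemma \ref{extr}, applied on $\cS$, gives Condition \ref{C1}. Condition \ref{C2} holds with $\cB=\cM$, $\xi_{y}=\xi$, $\Gamma_{y}=\Gamma_{u}$, Lebesgue measure $\nu_{y}$ and $f_{y}(z)=c|z|^{\beta}$.

\emph{Charts.} For $x=(y,z)\in U$ put $\psi(y',z')=(\exp_{y}^{-1}y',z')$. Only a geodesic ball of radius $a=C\ell^{2/\alpha_{1}}\to0$ is involved. By Rauch's comparison theorem \cite{Pet}, the differential of $\exp_{y}$ on the ball of radius $3a$ changes lengths by factors $1+O(a^{2})$. So distances in the smaller ball change by factors $1+O(\ell^{2\gamma})$, and volumes by factors $e^{O(r\ell^{2\gamma})}$.

On $B_{K}(x)$, Condition \ref{C4} gives $\rho^{2}=g(1+O(\ell^{2\gamma}))$ and $f=f_{y}+O(\ell^{2+2\gamma})$. The same estimates for the inverse chart show that it maps the model ball $B_{5L}(\psi(x))$ into $B_{K}(x)$. Thus Condition \ref{C3} holds with $\eps=C\ell^{2\gamma}$.

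\emph{The constant.} By Lemma \ref{extr} on $\R^{r}\times\Gamma$, replacing $\Gamma_{u}$ by $\Gamma$ in (\ref{I}) costs a factor $1+O(e^{-D})$. Rescaling $s^{i}$ by $v^{-2/\alpha_{i}}$ then gives, uniformly in $v$,
\begin{equation}
I(v)\sim|\cM|\,\cP\big(cv^{2-2\beta/\alpha_{2}}\big)\,v^{2r/\alpha_{1}}. \label{Icyl}
\end{equation}
Finally, if $d=o(u)$, then $D=o(u)$ and $\sup_{U}f\le CD/u^{2}=o(1/u)$. Theorem \ref{main}(i) applies. \eop

In each of the three cases, $I(v)$ is asymptotically a power of $v$ over a suitable range of dimensions. The restriction $d=o(u)$ is then not needed.

\subsection{Homogeneous like case.}

\begin{proposition}\label{hom}
Let Condition \ref{C4} hold with $\beta>\alpha_{2}$ and $\Gamma=\R^{k}$. Put $\delta=\min\{\gamma,\ \min(1,\beta)(1/\alpha_{2}-1/\beta)\}$. If $d=o(u^{2\delta/(1+\delta)})$, then (\ref{power}) holds with
\[
A=|\cM|\,H^{(d)}\int_{\R^{k}}e^{-c|z|^{\beta}}dz,\qquad N=\frac{2r}{\alpha_{1}}+\frac{2k}{\alpha_{2}}-\frac{2k}{\beta}.
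\]
\end{proposition}

\textbf{Proof.} Keep $D$ and $U$ from the previous proof, and take $T=\cS$. In a ball $B_{K}(x)$ the coordinate $z$ varies by $O(\ell^{2/\alpha_{2}})=o(\ell^{2/\beta})$. So $\cS^{\circ}\subset\{f>K\ell^{2}\}$, and Condition \ref{C1} holds by Lemma \ref{extr}.

Take $\cB=U$ with one-point fibres. The model at $x=(y,z)$ is $\xi$ on $\R^{d}$ with the constant function $c|z|^{\beta}$. The chart is $\psi(y',z')=(\exp_{y}^{-1}y',z'-z)$. On $B_{K}(x)$, the function $|z'|^{\beta}$ varies by $O(\ell^{2\beta/\alpha_{2}})$ if $\beta\le1$, and by $O(\ell^{2(\beta-1)/\beta+2/\alpha_{2}})$ if $\beta>1$. Both are $O(\ell^{2+2\delta})$. So Condition \ref{C3} holds with $\eps=C\ell^{2\delta}$, and $D\eps\to0$. By scaling,
\[
I(v)=|\cM|\,H^{(d)}v^{2r/\alpha_{1}+2k/\alpha_{2}}\int_{\Gamma_{u}}e^{-cv^{2}|z|^{\beta}}dz.
\]
The complement of $\Gamma_{u}$ carries at most the fraction $2^{k/\beta}e^{-cC_{1}D/8}$ of the integral over $\R^{k}$. This tends to $0$ if $C_{1}$ is large. Hence $I(v)\sim Av^{N}$, and Theorem \ref{main}(ii) applies. \eop

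\subsection{Talagrand case.}

\begin{proposition}\label{tal}
Let Condition \ref{C4} hold with $\beta<\alpha_{2}$. Put $\delta=\min\{\gamma,\ (\alpha_{2}/\beta-1)/6\}$. If $d=o(u^{2\delta/(1+\delta)})$, then (\ref{power}) holds with $A=|\cM|H^{(r)}$ and $N=2r/\alpha_{1}$.
\end{proposition}

\textbf{Proof.} Keep $D$ and $T=U=\cM\times\Gamma_{u}$, and normalize the measure on $\Gamma_{u}$ to have mass one. Take $\cB=\cM$ with one-point fibres. The model is $\xi$ on $\R^{r}$ with $f_{y}=0$, and the chart is $\psi(y',z')=\exp_{y}^{-1}y'$.

Dropping $z'$ changes $\sqrt{g}$ by at most $(\operatorname{diam}\Gamma_{u})^{\alpha_{2}/2}\le C\ell^{\alpha_{2}/\beta}\le C\ell^{1+6\delta}$. So Condition \ref{C3}(a) holds with $\eps=C\ell^{2\delta}$, and $D\eps\to0$. The preimage of each point of the model ball $B_{5L}(0)$ is a whole set $\{y'\}\times\Gamma_{u}$, on which $\inf f=0$. This gives (b) and (c). Here $I(v)=Av^{N}$, and Theorem \ref{main}(ii) applies. \eop

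\subsection{Transition case and constant variance.}

\begin{proposition}\label{trans}
Let Condition \ref{C4} hold with $\beta=\alpha_{2}$ or with $k=0$. If $d=o(u^{2\gamma/(1+\gamma)})$, then (\ref{power}) holds with $A=|\cM|\cP(c)$ and $N=2r/\alpha_{1}$. For $k=0$ we have $\cP(c)=H^{(r)}$.
\end{proposition}

\textbf{Proof.} Conditions \ref{C1}--\ref{C3} and (\ref{Icyl}) were verified without the assumption $d=o(u)$. Here (\ref{Icyl}) reads $I(v)\sim Av^{N}$. Apply Theorem \ref{main}(ii). \eop

\subsection{The examples. Sharpness.}\label{ex}

On $S^{d}$, with geodesic distance $\vartheta$, we have $\rho^{2}=(2\sin(\vartheta/2))^{\alpha}=\vartheta^{\alpha}e^{O(\vartheta^{2})}$. So Condition \ref{C4} holds with $k=0$, $\alpha_{1}=\alpha$ and $\gamma=2/\alpha$. Proposition \ref{trans} gives (\ref{sphere}).

For the ball and the Bessel process, first discard the part $|t|\le1/2$. There the variance is at most $2^{-\alpha}$, and the expected maximum is $O(\sqrt{d})$ by Dudley's bound. By concentration, this part contributes $o(\Psi(u))$.

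For the ball, write $t=(1-z)y$ with $y\in S^{d-1}$. Then
\[
\rho^{2}=\big((z-z')^{2}+(1-z)(1-z')|y-y'|^{2}\big)^{\alpha/2}.
\]
For the Bessel process, take $X(y,z)=\langle y,\mathbf{B}(1-z)\rangle$ with $y\in S^{d-1}$. Then
\[
\rho^{2}=|z-z'|^{\alpha}+\tfrac12|y-y'|^{2}\big((1-z)^{\alpha}+(1-z')^{\alpha}-|z-z'|^{\alpha}\big).
\]
In both cases $f=(1-(1-z)^{\alpha})/2$. So Condition \ref{C4} holds with $\Gamma=[0,\infty)$, $\beta=\gamma=1$ and $c=\alpha/2$, where $G=(a^{2}+b^{2})^{\alpha/2}$ and $G=a^{2}+b^{\alpha}$, respectively. Proposition \ref{cyl} gives (\ref{ball}) and (\ref{bessel}). In the second case the constant factorizes, and each of the $d-1$ smooth coordinates contributes $H_{2,1}=(2\pi)^{-1/2}$.

\begin{remark}\label{sharp1}
The condition $D=o(u)$ in Theorem \ref{main}(i) cannot be replaced by $D\le\lambda u$, however small $\lambda>0$ is. Indeed, for the sphere with $\alpha<2$ and $d\asymp u$, all the other hypotheses hold, while the last factor in (\ref{sphere}) stays away from $1$.

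The same happens with nonconstant variance. Take $X(y,z)=B(y)+w(1/2-z)$ on $\{|y|=2^{-1/\alpha}\}\times[0,1/2]$, where $w$ is an independent Brownian motion. Proposition \ref{trans} applies with $\alpha_{1}=\alpha$, $\alpha_{2}=\beta=1$ and $\gamma=2/\alpha$.
\end{remark}

\begin{remark}\label{sharp2}
The condition $D\eps\to0$ cannot be replaced by $D\eps=O(1)$. Take the sphere with $\alpha=2$ and $d=\lfloor u\rfloor$. The construction above gives $D\eps=O(1)$ and $I(v)=|S^{d}|(2\pi)^{-d/2}v^{d}$. The maximum is the norm of a standard Gaussian vector in $\R^{d+1}$, whose tail is equivalent to $I(u)\Psi(u)$. Formula (\ref{power}) would add a factor tending to $e^{-1/2}$.
\end{remark}

\section{Conclusion. Summary of the results.}

Under Conditions \ref{C1}--\ref{C3}, the normalized Laplace transform of the maximum is equivalent to the integral of Pickands type constants for all $D=o(u^{2})$. The fixed-dimensional formula for the tail follows when $D=o(u)$ and $\sup_{U}f=o(1/u)$. When the integral is a power $Av^{N}$ with $0\le N=o(u^{2})$, the exact correction is $\varkappa(N,u)$. It tends to $1$ precisely when $N=o(u)$.

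For fields satisfying Condition \ref{C4} with $\gamma\ge1$, the single formula of Proposition \ref{cyl} covers all three cases for every $d=o(u)$. Remarks \ref{sharp1} and \ref{sharp2} show that this range and the accuracy required in Condition \ref{C3} cannot be improved in general. The ranges in Propositions \ref{hom} and \ref{tal} are sufficient, and we do not claim that they are optimal. The Pickands type constants depend on the dimension and, as in \cite{P}, are not evaluated.

\begin{thebibliography}{99}
\bibitem{AS} R. J. Adler, G. Samorodnitsky. Tail behaviour for the suprema of Gaussian processes with applications to empirical processes. Ann. Probab. 15 (1987), 1339--1351.
\bibitem{ADD} J.-M. Aza\"{\i}s, F. Dalmao, Y. De Castro. Non-asymptotic tail bounds for the Kostlan--Shub--Smale field: tensor PCA and spherical $k$-spin complexity. arXiv:2606.17665.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. Concentration Inequalities. Oxford University Press, 2013.
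\bibitem{CL} H. P. Chan, T. L. Lai. Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. arXiv:math/0412428.
\bibitem{Ch} S. Chatterjee. An error bound in the Sudakov--Fernique inequality. arXiv:math/0510424.
\bibitem{CX} D. Cheng, Y. Xiao. Excursion probability of Gaussian random fields on sphere. arXiv:1401.5498.
\bibitem{DHL} K. D\c{e}bicki, E. Hashorva, P. Liu. Uniform tail approximation of homogenous functionals of Gaussian fields. arXiv:1607.01430.
\bibitem{DHR} K. D\c{e}bicki, E. Hashorva, T. Rolski. Exact asymptotics for Gaussian extremes: scalar methods and vector extensions. arXiv:2612.45775.
\bibitem{DY} A. B. Dieker, B. Yakir. On asymptotic constants in the theory of extremes for Gaussian processes. Bernoulli 20 (2014), 1600--1619.
\bibitem{Ehr} A. Ehrhard. Sym\'etrisation dans l'espace de Gauss. Math. Scand. 53 (1983), 281--301.
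\bibitem{KP} S. G. Kobelkov, V. I. Piterbarg. On maximum of Gaussian random field having unique maximum point of its variance. arXiv:1904.05563.
\bibitem{LT} M. Ledoux, M. Talagrand. Probability in Banach Spaces. Springer, 1991.
\bibitem{Lif} M. A. Lifshits. Tail probabilities of Gaussian suprema and Laplace transform. Ann. Inst. H. Poincar\'e Probab. Statist. 30 (1994), 163--179.
\bibitem{Liu} P. Liu. Extremes of Gaussian random fields with maximum variance attained over smooth curves. arXiv:1612.07780.
\bibitem{Nov} S. Novikov. Extremes of Gaussian fields with a product term in the variance. arXiv:2605.22760.
\bibitem{Pet} P. Petersen. Riemannian Geometry, 3rd ed. Springer, 2016.
\bibitem{book} V. I. Piterbarg. Asymptotic Methods in the Theory of Gaussian Processes and Fields. American Mathematical Society, 1996.
\bibitem{P} V. I. Piterbarg. High excursion probabilities for Gaussian fields on smooth manifolds. arXiv:2108.07473.
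\bibitem{Qiao} W. Qiao. Extremes of locally stationary Gaussian and chi fields on manifolds. arXiv:2005.07185.
\bibitem{SY} D. Siegmund, B. Yakir. Tail probabilities for the null distribution of scanning statistics. Bernoulli 6 (2000), 191--213.
\bibitem{TTA} J. Taylor, A. Takemura, R. J. Adler. Validity of the expected Euler characteristic heuristic. arXiv:math/0507442.
\bibitem{Vit} R. A. Vitale. The Wills functional and Gaussian processes. Ann. Probab. 24 (1996), 2172--2178.
\end{thebibliography}

\end{document}
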